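\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{Neural Tangent Kernel Two-Sample Tests with Optimal\\ Sample Complexity at Every Confidence Level}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cheng and Xie proved that the neural tangent kernel (NTK) Maximum Mean Discrepancy (MMD) test has Type-I and Type-II errors at most $e^{-L}$ once $n\gtrsim L\nu/\delta_K^2+1/\delta_K+L/\nu$. Here $\delta_K$ is the squared MMD and $\nu$ bounds the second moments of the kernel. We determine the optimal sample size under the same assumptions. If the two distributions are separated by a normalized witness function with variance $\sigma^2$ and norm $R$ (for the MMD witness, $R^2=4/\delta_K$), then
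\[
n\asymp L\sigma^2+\min\big\{R^2\sqrt{\nu L},\ R\sigma\sqrt L+R^{4/3}L^{1/3}\big\}
\]
samples suffice for every kernel and are necessary in the worst case, for every $L\ge2$. We also find the minimax sample size, up to absolute constants, under an arbitrary bound on the effective dimension. The tests search for a combination of a few block witness functions that has the correct sign on most other blocks. A version that trains $O(L)$ networks in one pass with batch size one attains the displayed bound with $L^{2/3}$ in place of $L^{1/3}$.
\end{abstract}

\section{Introduction}

Kernel MMD \cite{gretton} is a standard statistic for deciding whether two samples have the same distribution. Cheng and Xie \cite{CX} showed that a briefly trained network computes the MMD of its neural tangent kernel \cite{jacot}, in one pass and without storing a Gram matrix. Their main guarantee \cite[Theorem 3.1]{CX} concerns a kernel bounded by one, with second moments at most $\nu$ and squared population MMD $\delta_K$. For balanced samples, it bounds both errors by $e^{-L}$ when
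\begin{equation}\label{eq:CX}
n\gtrsim \frac{L\nu}{\delta_K^2}+\frac1{\delta_K}+\frac L\nu .
\end{equation}

Several lines of work sharpen parts of \eqref{eq:CX}. Analyses of permutation tests \cite{KBW,agg} use the variance of the statistic, at a cost polynomial in the inverse Type-II error. Kim and Schrab \cite{KS} obtain $n\gtrsim L/\delta_K$, which is optimal if only $\delta_K$ is known. Blanchard and Fermanian \cite{BF} give exponential bounds in terms of the operator and Hilbert--Schmidt norms of the covariance, and Joly and Lugosi \cite{JL} treat U-statistics of finite variance. Whitening the kernel by a regularized covariance \cite{HBM,HSL,HS,LY} reduces the effect of its large eigenvalues. The recent criterion in \cite[Theorem 3.3]{HS}, however, is linear in the inverse Type-II error, and it uses $n\gtrsim\tau^{-1}\log n$ samples to whiten at ridge level $\tau$. Tests by trained classifiers are studied through the NTK in \cite{KCC}. For distributions on a finite set, the sharp dependence on $L$ was found by Diakonikolas, Gouleakis, Kane, Peebles and Price \cite{DGKPP}, following the constant-error result of \cite{CDVV}. We know of no counterpart for general kernels.

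Our starting point is that a test at confidence $e^{-L}$ can afford to try $e^{O(L)}$ witness functions. We cut the data into $O(L)$ blocks and allow any linear combination of the witnesses from a small fraction of them. This freedom cancels the noise in the $L$ leading eigendirections, however large it is. Whitening therefore only has to succeed outside $O(L)$ directions. A determinant inequality shows that it does, with exponentially small failure probability and no logarithmic loss.

The contributions are as follows. (i) We prove a power guarantee for every bounded kernel that improves \eqref{eq:CX} in its dependence on $\delta_K$, on the spectrum and on $L$ (Theorem \ref{thm:power}). (ii) We prove a matching lower bound, with absolute constants, for every confidence level and every bound on the effective dimension (Theorem \ref{thm:minimax}). The optimal closeness testing bound of \cite{DGKPP} is a special case of (i). (iii) We show that one-pass training, with memory linear in the number of weights, attains the bound in the abstract up to a factor $L^{1/3}$ in its last term (Theorem \ref{thm:sgd}).

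These guarantees concern new tests built from NTK-MMD witnesses, not the original threshold test. As in \cite{CX}, power is analyzed for the kernel at initialization. The constants are large, and Section \ref{sec:disc} discusses this and other limitations.

\section{Method}\label{sec:method}

\subsection{Preliminary: Kernel MMD and witness functions}

We observe independent samples $x_1,\dots,x_n\sim p$ and $y_1,\dots,y_n\sim q$, and test $H_0:p=q$. If the sample sizes differ, $n$ is the smaller one. Let $K(x,x')=\ip{\phi(x)}{\phi(x')}$, where $\phi$ is a measurable map into a separable Hilbert space $\calH$. For the NTK of a network $f(x;\theta)$ with $M$ weights, $\phi(x)=\nabla_\theta f(x;\theta_0)\in\R^M$. We write $g(x)=\ip g{\phi(x)}$ for $g\in\calH$. The assumptions of \cite{CX} are
\begin{equation}\label{eq:ass}
\sup_xK(x,x)\le1,\qquad
\max\{\E_{p\times p}K^2,\ \E_{p\times q}K^2,\ \E_{q\times q}K^2\}\le\nu\le1 .
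\end{equation}
Let $\rho=(p+q)/2$, and let $\Sigma$ be the covariance of $\phi(x)$ under $\rho$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. For $\tau>0$ define the clipped second moment and the effective dimension
\[
\nu(\tau):=\sum_j\min\{\lambda_j,\tau\}^2,\qquad d(\tau):=\sum_j\min\{1,\lambda_j/\tau\}.
\]
By \eqref{eq:ass}, $\tr\Sigma\le1$ and $\|\Sigma\|_\HS^2\le\E_{\rho\times\rho}K^2\le\nu$. Hence
\begin{equation}\label{eq:basic}
\nu(\tau)\le\min\{\nu,\tau^2d(\tau)\},\qquad d(\tau)\le1/\tau .
\end{equation}

Our tests use the differences $z_i:=(\phi(x_i)-\phi(y_i))/2$. They satisfy $\|z_i\|\le1$, and their mean $\mu$ satisfies $\delta_K=4\|\mu\|^2$. If $\Sigma_p,\Sigma_q$ are the covariances under $p$ and $q$, then
\begin{equation}\label{eq:second}
\E\, z\otimes z=\tfrac14(\Sigma_p+\Sigma_q)+\mu\otimes\mu\ \preceq\ \tfrac12(\Sigma_p+\Sigma_q)+\mu\otimes\mu=\Sigma .
\end{equation}
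We call $g\in\calH$ a \emph{$(\sigma,R)$-witness} if
\[
\tfrac12(\E_pg-\E_qg)=1,\qquad \Var_\rho g\le\sigma^2,\qquad \|g\|\le R .
\]
Then $\ip g\mu=1$ and $1\le\E\ip gz^2\le\sigma^2$. A witness exists whenever $\delta_K>0$. Indeed, if $v_K$ is the variance under $\rho$ of the MMD witness $\E_p\phi-\E_q\phi$, then rescaling that function gives
\begin{equation}\label{eq:mmdw}
R^2=4/\delta_K,\qquad\sigma^2=4v_K/\delta_K^2 .
\end{equation}

Throughout, $L\ge2$, $\ell:=\lceil4L\rceil$ and $k:=10^4\ell$. The letters $C,c$ denote positive absolute constants. Both tests below accept $H_0$ if $n<2k$.

\subsection{Block NTK-MMD test}

Take $k$ disjoint blocks of $b$ pairs each. Let $Z_j$ be the average of $\psi(z)$ over block $j$, where $\psi:\calH\to\calH$ is a fixed odd map. Let $\hat g_i\in\calH$ be computed from block $i$, and set
\[
G_{ij}:=\ip{\hat g_i}{Z_j},\qquad i\ne j .
\]
When $\psi(z)=z$ and $\hat g_i=Z_i$, the number $4G_{ij}$ is the asymmetric NTK-MMD statistic of \cite{CX}, trained on block $i$ and evaluated on block $j$.

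The \emph{block test} rejects $H_0$ if there are disjoint $I,I'\subset\{1,\dots,k\}$ with $|I|=k/20$ and $|I'|=9k/10$, and a vector $a\in\R^I$, such that
\begin{equation}\label{eq:block}
\sum_{i\in I}a_iG_{ij}>0\qquad\text{for all }j\in I'.
\end{equation}
It combines the blocking used in median-of-means estimators \cite{JL,LM} with sample compression \cite{LW}, and it has no threshold to calibrate. The proofs for this section are in Appendix \ref{app:A}.

\begin{lemma}[Level of the block test]\label{lem:level}
Under $H_0$, the block test rejects with probability at most $e^{-k/30}$.
\end{lemma}

\begin{proposition}[Power of the block test]\label{prop:block}
Let $Z_1,\dots,Z_k$ be i.i.d.\ and square integrable with covariance $\Gamma$, and let $\hat g_i=Z_i$. Suppose that for some $w\in\calH$ and $h>0$,
\[
\ip w{\E Z_1}\ge1,\qquad \ip w{\Gamma w}+h\|w\|^2\le10^{-6},\qquad
\sum_j\min\{1,\lambda_j(\Gamma)/h\}^2\le \frac k{100}.
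\]
Then the block test rejects with probability at least $1-2e^{-2\ell}$.
\end{proposition}

The largest eigenvalues of $\Gamma$ are unrestricted in this proposition.

\subsection{Whitening the NTK}

Fix $\tau>0$ and an even integer $m$. From $2m$ differences $z_1,\dots,z_{2m}$ define
\begin{equation}\label{eq:psi}
\begin{aligned}
\hat\Sigma_0&:=\tau\Id+\frac1m\sum_{i\le m}z_i\otimes z_i, &
\chi(z)&:=\mathbf 1\{\ip z{\hat\Sigma_0^{-1}z}\le m\},\\
\hat\Sigma&:=\hat\Sigma_0+\frac1m\sum_{m<i\le2m}\chi(z_i)\,z_i\otimes z_i,\qquad &
\psi(z)&:=\chi(z)\,\hat\Sigma^{-1/2}z .
\end{aligned}
\end{equation}
The map $\psi$ is odd. Regularized whitening comes from \cite{HBM,HSL}, and discounting points of high leverage is a known device in regression \cite{FW}. What we need from these operations are the following exponential moment bounds. In both, $z$ is a fresh difference.

\begin{lemma}[Discarded mass]\label{lem:trim}
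Let $\hat\pi:=\Pr_z[\chi(z)=0]$. Then $\E e^{m\hat\pi/16}\le e^{d(\tau)/2}$. If $m\ge1/\tau$, then $\hat\pi=0$.
\end{lemma}

\begin{lemma}[Whitened spectrum]\label{lem:det}
Let $S_\psi:=\E_z\,\psi(z)\otimes\psi(z)$. For every $s>0$,
\[
\E\det(\Id+s^2S_\psi^2)\le\exp\big(512\,s^2\nu(\tau)/\tau^2\big).
\]
\end{lemma}

The test $\Phi_\tau$ uses $4\ell$ \emph{groups} of $2\lfloor n/(16\ell)\rfloor$ pairs and $k$ blocks of $b=\lfloor n/(2k)\rfloor$ pairs, all disjoint. For each choice of $2\ell$ groups, list their $2m$ pairs in the original order and form $\psi$ by \eqref{eq:psi}. Here $m$ is even and $m\ge n/16$. Run the block test with this $\psi$ and $\hat g_i=Z_i$. The test $\Phi_\tau$ rejects if any of these block tests rejects.

\subsection{One-pass training, computation and memory}

The test $\Phi_\tau$ can be computed from the Gram matrix in $e^{O(L)}n^3$ operations. Our second test, $\Phi_\tau^{\rm sgd}$, replaces whitening by stochastic gradient descent (SGD) on a squared loss. It uses $k$ blocks of $b=\lfloor n/k\rfloor$ pairs and $\psi(z)=z$. On each block, with differences $z_1,\dots,z_b$, compute
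\begin{equation}\label{eq:sgd}
u_0=0,\qquad u_i=u_{i-1}+\eta\,(1-\ip{u_{i-1}}{z_i})\,z_i,\qquad
\bar u=\frac1b\sum_{i=1}^bu_i,\qquad \eta=\frac1{b\tau}.
\end{equation}
Run the block test once with $\hat g_j=Z_j$ and once with $\hat g_j$ equal to the vector $\bar u$ of block $j$. Reject if either run rejects.

This takes one pass, $O(n)$ gradient evaluations and $O(LM+L^2)$ memory. After two $k\times k$ matrices are formed, the decision consists of $e^{O(L)}$ linear feasibility problems whose size does not depend on $n$ or $M$.

\begin{remark}[Network implementation]
Put $F(x;\theta)=f(x;\theta)-f(x;\theta_0)$ and train with the loss $\frac12(\varepsilon-\frac12[F(x_i;\theta)-F(y_i;\theta)])^2$ and learning rate $\eta$. If $f$ is $C^1$ in $\theta$, induction gives $(\theta_i-\theta_0)/\varepsilon\to u_i$ as $\varepsilon\to0$, which is the lazy limit of \cite{COB}. Likewise, $Z_j$ is the limit of the short-time training in \cite{CX}, up to scale. The region \eqref{eq:block} is open, so by Fatou's lemma the Type-II bound for $\Phi^{\rm sgd}_\tau$ holds for the trained networks in this limit. The Type-I bound needs no limit, since the proof of Lemma \ref{lem:level} applies to arbitrary witness functions.
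\end{remark}

\section{Theoretical properties of the tests}\label{sec:theory}

We first bound the errors of $\Phi_\tau$, then show that the bound is optimal, and finally treat one-pass training. The proofs are in Appendix \ref{app:B}.

\subsection{Test power at every confidence level}

\begin{theorem}[Test power of $\Phi_\tau$]\label{thm:power}
Suppose \eqref{eq:ass} holds. Under $H_0$, $\Phi_\tau$ rejects with probability at most $e^{-L}$. If $(p,q)$ has a $(\sigma,R)$-witness, $\tau\ge\sigma^2/R^2$, and
\begin{equation}\label{eq:main}
n\ge C\Big(L\sigma^2+R^2\sqrt{\nu(\tau)L}+\min\big\{1/\tau,\ \sigma^2d(\tau)\big\}\Big),
\end{equation}
then $\Phi_\tau$ rejects with probability at least $1-e^{-L}$.
\end{theorem}

\begin{remark}[Sampling complexity]
Take $\tau=1$ and the MMD witness \eqref{eq:mmdw}. Then \eqref{eq:main} holds when
\begin{equation}\label{eq:simple}
n\gtrsim\frac{\sqrt{\nu L}}{\delta_K}+\frac{Lv_K}{\delta_K^2},
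\end{equation}
and the test needs no knowledge of $\nu$, $\delta_K$ or $v_K$. By \eqref{eq:second}, $\delta_K\le4\lambda_1\le4\sqrt\nu$, and also $v_K\le\sqrt\nu\,\delta_K$. So the right side of \eqref{eq:simple} is at most $2L\sqrt\nu/\delta_K\le8L\nu/\delta_K^2$. It improves the first term of \eqref{eq:CX} by a factor of order at least $\sqrt\nu/\delta_K$, and the other two terms disappear.

Condition \eqref{eq:simple} says that $\delta_K^2\gtrsim L(\nu/n^2+v_K/n)$. This is what a \emph{Gaussian} statistic of variance $\nu/n^2+v_K/n$ would require. The MMD statistic has a weighted $\chi^2$ null limit \cite{gretton}, whose tail contributes a term $L\lambda_1/\delta_K$. No such term occurs here. Smaller values of $\tau$ give further polynomial gains, as Section \ref{sec:ex} shows.
\end{remark}

\begin{remark}[Choice of $\tau$ and unbounded kernels]
Rounding $\tau$ up to a power of two at most doubles the right side of \eqref{eq:main}. One can try $r$ values of $\tau$ by replacing $L$ with $L+\log r$. The proof uses boundedness of $K$ only for the option $1/\tau$ in the minimum. With the option $\sigma^2d(\tau)$, the theorem holds whenever $\E_\rho K(x,x)<\infty$.
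\end{remark}

\subsection{Minimax sample complexity}

A \emph{profile} is a positive nonincreasing function $\bar d$ on $(0,\infty)$ such that $\tau\bar d(\tau)$ is nondecreasing and at most one. The effective dimension of any nonzero $\Sigma$ is a profile. The profile $\bar d(\tau)=1/\tau$ imposes no restriction.

Consider the pairs $(p,q)$ that satisfy \eqref{eq:ass}, have a $(\sigma,R)$-witness, and satisfy $d(\tau)\le\bar d(\tau)$ for all $\tau$. Let $n^*$ be the least $n$ such that every kernel bounded by one admits a test with Type-I error at most $e^{-L}$ for all $p=q$, and Type-II error at most $e^{-L}$ on these pairs.

Put $\tau_0:=\sigma^2/R^2$. We assume $\tau_0^2\le\nu$ and $\bar d(\tau_0)\ge1$. If either condition fails, then $\lambda_1<\tau_0$ for all these pairs, and the variance constraint on the witness is redundant.

\begin{theorem}[Minimax sample complexity]\label{thm:minimax}
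Let $\bar d$ be any profile, $L\ge2$, $\sigma\ge2$, $\tau_0^2\le\nu\le1$ and $\bar d(\tau_0)\ge1$. Then, up to absolute constants,
\begin{equation}\label{eq:minimax}
n^*\asymp L\sigma^2+\min\Big\{R^2\sqrt{\nu L},\ \inf_{\tau\ge\tau_0}\Big[R^2\tau\sqrt{\bar d(\tau)L}+\min\{1/\tau,\ \sigma^2\bar d(\tau)\}\Big]\Big\}.
\end{equation}
The upper bound is attained by $\Phi_\tau$ for a suitable $\tau$. The lower bound holds for the NTK of a linear network, even if the required power is only $5/6$.
\end{theorem}

\subsection{Test power with one-pass training}

\begin{theorem}[Test power of $\Phi^{\rm sgd}_\tau$]\label{thm:sgd}
Suppose \eqref{eq:ass} holds. Under $H_0$, $\Phi^{\rm sgd}_\tau$ rejects with probability at most $e^{-L}$. If $(p,q)$ has a $(\sigma,R)$-witness, $\tau\ge\sigma^2/R^2$, and
\begin{equation}\label{eq:mainsgd}
n\ge C\Big(L\sigma^2+R^2\sqrt{\nu(\tau)L}+L/\tau\Big),
\end{equation}
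then $\Phi^{\rm sgd}_\tau$ rejects with probability at least $1-e^{-L}$.
\end{theorem}

In particular, $\tau=1$ gives \eqref{eq:simple} in one pass.

\section{Examples}\label{sec:ex}

{\bf No spectral information.} With $\bar d(\tau)=1/\tau$, only the assumptions \eqref{eq:ass} remain. The terms $R^2\sqrt{\tau L}$ and $1/\tau$ balance at $\tau=(R^4L)^{-1/3}$. Taking the constraint $\tau\ge\tau_0$ into account, Theorem \ref{thm:minimax} gives
\begin{equation}\label{eq:closed}
n^*\asymp L\sigma^2+\min\big\{R^2\sqrt{\nu L},\ R\sigma\sqrt L+R^{4/3}L^{1/3}\big\}.
\end{equation}
By Theorem \ref{thm:power}, the upper bound holds whenever $1\le\sigma\le R$. Theorem \ref{thm:sgd} gives the same upper bound with last term $R^{4/3}L^{2/3}$.

For instance, suppose the standard deviation of the MMD witness is comparable to its mean gap, so that $v_K\lesssim\delta_K^2$. Then $n\gtrsim L+L^{1/3}\delta_K^{-2/3}$ suffices for every bounded kernel, whereas \cite{KS} requires $n\gtrsim L/\delta_K$.

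\medskip\noindent
{\bf Discrete distributions.} Let $K(x,x')=\mathbf 1\{x=x'\}$ on a set of $J$ points, and let $p,q$ have total variation distance at least $\epsilon$. A multiple of $\operatorname{sign}(p-q)$ is a witness with $\sigma=1/\epsilon$ and $R=\sqrt J/\epsilon$. So \eqref{eq:closed} gives the sample size
\[
\frac{L+\sqrt{JL}}{\epsilon^2}+\frac{J^{2/3}L^{1/3}}{\epsilon^{4/3}},
\]
which is the optimal bound of \cite{DGKPP}.

\medskip\noindent
{\bf Polynomial decay.} For $\gamma\ge1$, $\bar d(\tau)=\min\{\tau^{-1},\tau^{-1/\gamma}\}$ and $\nu=1$, balancing the terms of \eqref{eq:minimax} gives
\[
n^*\asymp L\sigma^2+\sigma^2(R/\sigma)^{1/\gamma}\sqrt L
+\min\Big\{(R^4L)^{\frac{\gamma}{4\gamma-1}},\ \sigma^2(R^4L/\sigma^4)^{\frac1{2\gamma+1}}\Big\}.
\]
Repeating a constant-error test and taking a majority vote would multiply every term by $L$. Only the first term needs that factor.

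\section{Discussion}\label{sec:disc}

Three questions remain open. First, the decision step is exponential in $L$, with constants chosen to keep the proofs short. The tests establish the sample complexity but are not practical as stated, and we do not know whether time polynomial in $L$ suffices. Second, the last term of \eqref{eq:mainsgd} exceeds that of \eqref{eq:main}, and we have no lower bound specific to one-pass tests. Third, Theorem \ref{thm:minimax} is a worst-case statement over kernels and over spectra below a profile. A given architecture may admit a smaller sample size, as may training outside the lazy regime.

\appendix

\section{Proofs for Section \ref{sec:method}}\label{app:A}

\subsection{The block test}

\begin{proof}[Proof of Lemma \ref{lem:level}]
Fix $I,I'$. Under $H_0$, exchanging $x$ and $y$ throughout a block $j\in I'$ preserves the law of the data and changes the sign of $(G_{ij})_{i\in I}$. By Sauer's lemma, linear functionals on $\R^{I}$ give at most $(e|I'|/|I|)^{|I|}=(18e)^{k/20}$ strict sign patterns on $|I'|$ vectors. Averaging over the $2^{|I'|}$ exchanges, the probability that some $a$ satisfies \eqref{eq:block} is at most
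\[
(18e)^{k/20}\,2^{-9k/10}\le e^{-0.429k}.
\]
The number of pairs $(I,I')$ is at most $\exp\big(k[0.1\log20+0.9\log(10/9)]\big)\le e^{0.395k}$. A union bound finishes the proof.
\end{proof}

We use McDiarmid's inequality \cite{BLM} in the following form. If a function of at most $k$ independent variables changes by at most one when one variable changes, then each one-sided deviation of size $t$ from its mean has probability at most $e^{-2t^2/k}$. For $t=k/100$ this equals $e^{-2\ell}$. In particular, given at most $k$ independent events of probability at most $1/100$ each,
\begin{equation}\label{eq:count}
\Pr[\text{more than $k/50$ of them occur}]\le e^{-2\ell}.
\end{equation}
The next lemma is a form of the classical blowing-up property of product measures.

\begin{lemma}\label{lem:delete}
Consider a property of subfamilies of $k$ independent variables that depends only on the variables in the subfamily and is preserved under deletion. Suppose the empty family has it, and the whole family has it with probability at least $1/2$. Then, with probability at least $1-e^{-2\ell}$, it holds after deleting at most $k/50$ variables.
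\end{lemma}

\begin{proof}
The least number $Y$ of deletions changes by at most one when one variable changes. Thus $1/2\le\Pr[Y=0]\le e^{-2(\E Y)^2/k}$, and $\E Y\le\sqrt k\le k/100$. Now apply the upper deviation bound with $t=k/100$.
\end{proof}

The following estimates use decoupling and symmetrization, as in bounds for the cut norm of a random submatrix \cite{RV}.

\begin{lemma}\label{lem:cut}
Let $\zeta_1,\dots,\zeta_k$ be i.i.d., centered and square integrable, with covariance $\Gamma$. With suprema over $a,a'\in[-1,1]^k$,
\begin{align}
\E\sup_a\Big\|\sum_ia_i\zeta_i\Big\|&\le k\|\Gamma\|^{1/2}+2(k\tr\Gamma)^{1/2},\label{eq:cut1}\\
\E\sup_{a,a'}\sum_{i\ne j}a_ia_j'\ip{\zeta_i}{\zeta_j}&\le4k^2\|\Gamma\|+16k^{3/2}\|\Gamma\|_\HS.\label{eq:cut2}
\end{align}
\end{lemma}

\begin{proof}
Let $\epsilon_j$ be independent signs. For any bounded set $F\subset\calH$, symmetrization and the contraction inequality $\E\sup_t\sum\epsilon_j|t_j|\le\E\sup_t\sum\epsilon_jt_j$ \cite{BLM} give
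\begin{equation}\label{eq:sym}
\E\sup_{v\in F}\sum_j|\ip v{\zeta_j}|\le k\sup_{v\in F}\|\Gamma^{1/2}v\|+2\E\sup_{v\in F}\Big\langle v,\sum_j\epsilon_j\zeta_j\Big\rangle .
\end{equation}
The sums may run over any fixed set of indices. Taking $F$ to be the unit ball proves \eqref{eq:cut1}.

For a uniformly random subset $T$ of the indices, $\sum_{i\ne j}=4\E_T\sum_{i\in T,j\notin T}$. Fix $T$, condition on $(\zeta_i)_{i\in T}$, and apply \eqref{eq:sym} to the indices $j\notin T$ with $F=\{\sum_{i\in T}a_i\zeta_i:|a_i|\le1\}$. By \eqref{eq:cut1} for the vectors $\Gamma^{1/2}\zeta_i$, the first term has expectation at most $k^2\|\Gamma\|+2k^{3/2}\|\Gamma\|_\HS$. The second has expectation
\[
2\sum_{i\in T}\E\Big|\Big\langle\zeta_i,\sum_{j\notin T}\epsilon_j\zeta_j\Big\rangle\Big|\le2k^{3/2}\|\Gamma\|_\HS .
\]
Adding these and multiplying by four proves \eqref{eq:cut2}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:block}]
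Replacing $Z_i$ by $Z_i/\sqrt h$ and $w$ by $\sqrt h\,w$, we may assume $h=1$. Let $V$ be spanned by $w$, $\E Z_1$ and the eigenvectors of $\Gamma$ with eigenvalue above one. Then $\dim V\le k/100+2$. Write $Z_i=\tilde Z_i+\zeta_i$ with $\tilde Z_i\in V$ and $\zeta_i\perp V$. The $\zeta_i$ are centered. Their covariance has operator norm at most one and squared Hilbert--Schmidt norm at most $k/100$, so the right side of \eqref{eq:cut2} is at most $6k^2$.

By Chebyshev's inequality, $\Pr[\ip w{Z_i}<1/2]\le1/100$. Combine this with \eqref{eq:count}, and combine \eqref{eq:cut2} with Markov's inequality and Lemma \ref{lem:delete}. With probability at least $1-2e^{-2\ell}$, we obtain a set $T$ with $|T|\ge0.96k$ such that
\begin{equation}\label{eq:good}
\ip w{\tilde Z_i}\ge\tfrac12\quad(i\in T),\qquad
\sup_{a,a'\in[-1,1]^T}\ \sum_{i\ne j\in T}a_ia'_j\ip{\zeta_i}{\zeta_j}\le12k^2 .
\end{equation}
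We show that \eqref{eq:good} forces rejection.

Let $v$ be the point of least norm in the reduced convex hull (cf.\ \cite{BB})
\[
\Big\{\sum_{i\in T}a_i\tilde Z_i:\ 0\le a_i\le40/k,\ \sum_{i\in T}a_i=1\Big\}.
\]
Since $\ip wv\ge1/2$ and $\|w\|\le10^{-3}$, we have $\|v\|^2\ge250000$. The coefficient vectors representing $v$ form a polytope, cut from a box by at most $\dim V+1$ equations. Choose a vertex $a$. At most $\dim V+1$ of its coordinates lie strictly between the bounds, and at most $k/40$ equal $40/k$. Its support is therefore contained in a set $I\subset T$ with $|I|=k/20$.

For $j\in T\setminus I$, moving $a$ slightly toward the $j$th coordinate vector keeps it feasible. Minimality of $v$ then gives $\ip v{\tilde Z_j}\ge\|v\|^2$. Hence
\[
\sum_{i\in I}a_iG_{ij}\ge250000-\Big|\sum_{i\in I}a_i\ip{\zeta_i}{\zeta_j}\Big|,\qquad j\in T\setminus I.
\]
By \eqref{eq:good}, the absolute values on the right sum to at most $(40/k)\,12k^2=480k$. So fewer than $k/100$ of them reach $250000$. At least $(0.96-0.05-0.01)k=9k/10$ indices $j\notin I$ satisfy \eqref{eq:block}.
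\end{proof}

\subsection{Whitening}

\begin{proof}[Proof of Lemma \ref{lem:trim}]
The last claim follows from $\ip z{\hat\Sigma_0^{-1}z}\le1/\tau$. For the first, put
\[
P_i=m\tau\Id+\sum_{j\le i}z_j\otimes z_j,\qquad
\hat d=\tr(\Id-m\tau P_m^{-1}),\qquad
\pi_i=\Pr_z[\ip z{P_i^{-1}z}>1].
\]
The $\pi_i$ decrease to $\pi_m=\hat\pi$. By the Sherman--Morrison formula,
\[
Y_i:=\mathbf 1\{\ip{z_i}{P_{i-1}^{-1}z_i}>1\}=\mathbf 1\{\ip{z_i}{P_i^{-1}z_i}>1/2\}.
\]
Let $Y=\sum_{m/2<i\le m}Y_i$. Since $\E[2^{-Y_i}\mid z_1,\dots,z_{i-1}]\le e^{-\pi_{i-1}/2}$ and $\pi_{i-1}\ge\hat\pi$,
\begin{equation}\label{eq:t1}
\E\big[2^{-Y}e^{m\hat\pi/4}\big]\le1 .
\end{equation}

Next we argue backwards, as in \cite{Sei}. Let $\mathcal G_i$ be generated by the empirical measure of $z_1,\dots,z_i$ and by $z_{i+1},\dots,z_m$. Both $\hat d$ and the $Y_j$ with $j>i$ are $\mathcal G_i$-measurable. Also
\[
\sum_{j\le i}\ip{z_j}{P_i^{-1}z_j}=\tr(\Id-m\tau P_i^{-1})\le\hat d .
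\]
Exchangeability gives $\Pr[Y_i=1\mid\mathcal G_i]\le2\hat d/i$. Thus $\E[2^{Y_i}\mid\mathcal G_i]\le e^{4\hat d/m}$ for $i>m/2$, and successive conditioning gives
\begin{equation}\label{eq:t2}
\E\big[2^Ye^{-2\hat d}\big]\le1 .
\end{equation}

Let $J$ be the number of eigenvalues of $\Sigma$ above $\tau$, and let $\Pi$ project onto the orthogonal complement of their eigenvectors. Eigenvalue interlacing, the bound $t/(1+t)\le\min\{1,\log(1+t)\}$, and Hadamard's inequality for the Gram matrix give
\[
\hat d\le J+\log\det\Big(\Id+\frac1{m\tau}\sum_{j\le m}\Pi z_j\otimes\Pi z_j\Big)
\le J+\sum_{j\le m}\log\Big(1+\frac{\|\Pi z_j\|^2}{m\tau}\Big).
\]
By independence and \eqref{eq:second}, $\E e^{\hat d}\le e^{d(\tau)}$. Combine this with \eqref{eq:t1} and \eqref{eq:t2} by applying H\"older's inequality to
\[
e^{m\hat\pi/16}=\big(2^{-Y}e^{m\hat\pi/4}\big)^{1/4}\big(2^Ye^{-2\hat d}\big)^{1/4}\big(e^{\hat d}\big)^{1/2}.\qedhere
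\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:det}]
Condition on $z_1,\dots,z_m$. The vectors $\xi_i=\chi(z_{m+i})z_{m+i}$ are then i.i.d., with second moment $S\preceq\Sigma$. For $0\le i\le m$ put
\[
A_i=\Big(\hat\Sigma_0+\frac1m\sum_{j\le i}\xi_j\otimes\xi_j\Big)^{-1},\qquad
B_i=sS^{1/2}A_iS^{1/2},\qquad \Delta_i=\det(\Id+B_i^2).
\]
The operators $B_m$ and $sS_\psi$ have the same nonzero eigenvalues, so we must bound $\E\Delta_m$.

Fix $i\ge1$, write $A=A_{i-1}$ and $B=B_{i-1}$, and let $\E_i$ denote expectation over $\xi_i$. Then $B_i=B-v\otimes v$, where
\[
v=\frac{\sqrt s\,S^{1/2}A\xi_i}{\sqrt{m+\ip{\xi_i}{A\xi_i}}}.
\]
The definition of $\chi$ gives $\ip{\xi_i}{A\xi_i}\le m$, so $\E_i\,v\otimes v\succeq B^2/(2ms)$. Since $0\preceq B_i\preceq B$,
\[
\Delta_i\le\det(\Id+B_i^{1/2}BB_i^{1/2})=\det(\Id+B^{1/2}B_iB^{1/2})=(1-a)\Delta_{i-1},
\]
where $a=\ip v{B(\Id+B^2)^{-1}v}$. In particular, $0\le a<1$.

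We raise the determinant to a power that grows with $i$. Let $t=i/m$ and $c_i=t^3$. Then $(1-a)^{c_i}\le1-c_ia$ and $c_i-c_{i-1}\le3t^2/m$. If $\beta_j$ are the eigenvalues of $B$, it follows that
\begin{equation}\label{eq:step}
\E_i\Delta_i^{c_i}\le\Delta_{i-1}^{c_{i-1}}\exp\Big(\frac1m\sum_j\varphi(\beta_j)\Big),\qquad
\varphi(\beta):=3t^2\log(1+\beta^2)-\frac{t^3\beta^3}{2s(1+\beta^2)}.
\end{equation}
For $\beta\le1$, put $x=t\beta$. Then $\varphi(\beta)\le3x^2-x^3/(4s)$. For $\beta>1$, put $x=t\sqrt\beta\ge t$ and use $\log(1+\beta^2)\le2\sqrt\beta$. Then $\varphi(\beta)\le t(6x-x^2/(4s))$. In both cases,
\[
\varphi(\beta)\le\max_{x\ge0}\Big(6x^2-\frac{x^3}{4s}\Big)=512s^2 .
\]
Moreover $B\preceq sS/\tau$, so $\varphi(\beta_j)\le3\beta_j^2\le3s^2\lambda_j^2/\tau^2$. Hence $\sum_j\varphi(\beta_j)\le512s^2\nu(\tau)/\tau^2$. Iterating \eqref{eq:step} from $c_0=0$ to $c_m=1$ proves the lemma.
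\end{proof}

\section{Proofs for Section \ref{sec:theory}}\label{app:B}

Write $N:=\nu(\tau)/\tau^2$. This is positive whenever a witness exists. Since $\sigma\ge1$, each of \eqref{eq:main} and \eqref{eq:mainsgd} implies $n\ge2k$ when $C$ is large.

\subsection{Proof of Theorem \ref{thm:power}}

There are at most $2^{4\ell}$ choices of groups, and the blocks are independent of the groups. By Lemma \ref{lem:level}, the Type-I error is at most $2^{4\ell}e^{-k/30}\le e^{-L}$.

Now let $g$ be a $(\sigma,R)$-witness and put $s^2=\ell/(16N)$. By Lemmas \ref{lem:trim} and \ref{lem:det}, Markov's inequality and a union bound, all choices of groups satisfy
\begin{equation}\label{eq:all}
\hat\pi\le\frac{8d(\tau)+64\ell}m,\qquad \log\det(\Id+s^2S_\psi^2)\le36\ell,
\end{equation}
except with probability $2\cdot2^{4\ell}e^{-4\ell}\le2e^{-\ell}$.

Call a group good if its average of $\ip gz^2$ is at most $4\sigma^2$. Each group is good with probability at least $3/4$. By Hoeffding's inequality, at least $2\ell$ groups are good except with probability $e^{-\ell/2}$. Condition on groups for which this and \eqref{eq:all} hold, and choose $2\ell$ good ones. For this choice,
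\[
\ip g{\hat\Sigma g}\le\tau R^2+8\sigma^2\le9\tau R^2 .
\]
We also have $\hat\pi\le1/(4\sigma^2)$. Indeed, if the minimum in \eqref{eq:main} is $1/\tau$, then $m\ge n/16\ge1/\tau$ and $\hat\pi=0$. Otherwise $n\ge C\sigma^2(L+d(\tau))$, and \eqref{eq:all} applies.

We check the conditions of Proposition \ref{prop:block} with $w=2\hat\Sigma^{1/2}g$ and $h=1/(sb)$. Since $\ip w{\psi(z)}=2\chi(z)\ip gz$, the Cauchy--Schwarz inequality gives
\[
\ip w{\E Z_1}\ge2(1-\sigma\sqrt{\hat\pi})\ge1 .
\]
The covariance of $Z_1$ satisfies $\Gamma\preceq S_\psi/b$. As $b\ge n/(4k)$, condition \eqref{eq:main} gives
\[
\ip w{\Gamma w}+h\|w\|^2\le\frac{4\sigma^2+144R^2\sqrt{\nu(\tau)/\ell}}b\le10^{-6}.
\]
Finally, $\min\{1,x\}\le\log(1+x)/\log2$ for $x\ge0$, so \eqref{eq:all} gives
\[
\sum_j\min\{1,\lambda_j(\Gamma)/h\}^2\le\frac{36\ell}{\log2}\le\frac k{100}.
\]
The Type-II error is therefore at most $2e^{-\ell}+e^{-\ell/2}+2e^{-2\ell}\le5e^{-2L}\le e^{-L}$. \qed

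\subsection{Proof of Theorem \ref{thm:minimax}}

The upper bound follows from Theorem \ref{thm:power} and \eqref{eq:basic}. For the first entry of the minimum in \eqref{eq:minimax}, take $\tau=1$.

For the lower bound we use $K(x,x')=\ip x{x'}$ on the unit ball of $\R^J$, which is the NTK of $f(x;\theta)=\ip\theta x$. Let $\mathcal Q(J,\tau)$ consist of the pairs $(p,q)$ such that $q$ is the image of $p$ under $x\mapsto-x$, $\E_p\,x\otimes x\preceq\tau\Id$, and a $(\sigma,R)$-witness exists.

\begin{lemma}\label{lem:lower}
Let $\sigma\ge2$ and $J\tau\le1$. In either of the following cases, every test of level $e^{-L}$ has power less than $5/6$ at some member of $\mathcal Q(J,\tau)$:

(a) $\tau=\tau_0$ and $n\le c\,\sigma^2\max\{L,\sqrt{JL}\}$;

(b) $\tau\ge16\tau_0$, $J\ge4$ and $n\le c\min\{R^2\tau\sqrt{JL},\ 1/\tau,\ J\sigma^2\}$.
\end{lemma}

We first deduce the theorem. For a member of $\mathcal Q(J,\tau)$, the three second moments in \eqref{eq:ass} are at most $J\tau^2$, and $d(t)\le J\min\{1,\tau/t\}$. By the two monotonicity properties of a profile, $\mathcal Q(J,\tau)$ lies in the class defining $n^*$ whenever
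\[
J\le\min\{\bar d(\tau),\ \nu/\tau^2\}.
\]
This also ensures $J\tau\le1$. Since $1-e^{-L}>5/6$, case (a) with $J_0=\lfloor\min\{\bar d(\tau_0),\nu/\tau_0^2\}\rfloor\ge1$ gives
\begin{equation}\label{eq:lowa}
n^*\gtrsim L\sigma^2+\sigma^2\sqrt{J_0L}.
\end{equation}

Let $\Psi$ be the outer minimum in \eqref{eq:minimax}, and put $F(\tau)=R^2\tau\sqrt{\bar d(\tau)L}$. A profile is continuous, and $F$ increases to infinity. So there is a least $\tau_1\ge\tau_0$ with
\begin{equation}\label{eq:cross}
F(\tau_1)\ge\min\{R^2\sqrt{\nu L},\ 1/\tau_1,\ \sigma^2\bar d(\tau_1)\}.
\end{equation}
It satisfies $\Psi\le2F(\tau_1)$. If $\tau_1\le16\tau_0$, then
\[
\Psi\le\min\{R^2\sqrt{\nu L},\ 32F(\tau_0)\}\le32\sigma^2\sqrt{2J_0L},
\]
and \eqref{eq:lowa} suffices. Otherwise \eqref{eq:cross} is an equality. This gives $\tau_1^2\bar d(\tau_1)\le\nu$ and $\bar d(\tau_1)\ge L(\tau_1/\tau_0)^2\ge4$. Case (b) with $\tau=\tau_1$ and $J=\lfloor\bar d(\tau_1)\rfloor$ then gives $n^*\gtrsim F(\tau_1)\ge\Psi/2$. Together with \eqref{eq:lowa}, this proves the theorem. \qed

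\begin{proof}[Proof of Lemma \ref{lem:lower}]
Let $\Pr_0$ be a null law, let $\Pr_1$ be a mixture of alternatives, and let $\Lambda=d\Pr_1/d\Pr_0$. It suffices to find an event $\mathcal E$ with
\begin{equation}\label{eq:chi}
\Pr_1[\mathcal E^c]\le1/8,\qquad\E_0[\Lambda^2\mathbf 1_{\mathcal E}]\le e^{1+L/8}.
\end{equation}
By the Cauchy--Schwarz inequality, the average power is then at most $1/8+e^{(1-7L/8)/2}\le1/8+e^{-3/8}<5/6$.

\emph{Case (a).} We use Paninski's construction \cite{Pan}. The null distribution is uniform on the points $\pm\sqrt{J\tau_0}\,e_j$, $j\le J$, where $e_j$ are the coordinate vectors. For $s\in\{\pm1\}^J$, let $p_s$ give these points mass $(1\pm s_j/\sigma)/(2J)$, and let $q_s=p_{-s}$. The second moment is $\tau_0\Id$, and $g=\sigma s/\sqrt{J\tau_0}$ is a $(\sigma,R)$-witness. For independent uniform $s,s'$,
\[
\E_0\Lambda^2=\E\Big(1+\frac{\ip s{s'}}{J\sigma^2}\Big)^{2n}\le\min\big\{e^{2n/\sigma^2},\ e^{2n^2/(J\sigma^4)}\big\}.
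\]
For small $c$, this gives \eqref{eq:chi} with $\mathcal E$ the whole space.

\emph{Case (b).} We hide the signal in a random direction of small variance, in the style of \cite{DKS}. Put
\[
\pi=\max\{J\tau,4/\sigma^2\}\le1,\qquad\omega^2=16\tau_0/\tau\le1,\qquad a^2=\tau/(4\pi).
\]
Each observation is independently active with probability $\pi$. An inactive observation equals $0$. An active one equals $a\xi\,\mathbf 1\{\|\xi\|^2\le4J\}$, which lies in the unit ball. Under the null, $\xi\sim\mathcal N(0,\Id)$. Under the alternative indexed by a unit vector $u$,
\[
\xi=\omega tu+\xi^\perp,\qquad\xi^\perp\sim\mathcal N(0,\Id-u\otimes u).
\]
Here $t\in[-1,1]$ is independent of $\xi^\perp$, with density $(1+\epsilon t)/2$ for $p$ and $(1-\epsilon t)/2$ for $q$.

Let $v=\E[t^2\mathbf 1\{\|\xi\|^2\le4J\}]$, which does not depend on $\epsilon$ by symmetry. Markov's inequality, conditionally on $t$, gives $v\ge1/4$. Choose $\epsilon^2=1/(\pi v\sigma^2)\le1$. The second moment of $p$ is at most $\pi a^2\Id\preceq\tau\Id$. The vector $g=\sigma^2\epsilon u/(a\omega)$ satisfies
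\[
\E_pg=-\E_qg=\sigma^2\epsilon^2\pi v=1,\qquad\Var_\rho g=\sigma^2,\qquad\|g\|^2=\frac{R^2}{4v}\le R^2 .
\]
So the pair belongs to $\mathcal Q(J,\tau)$. We mix over uniform $u$.

We may reveal to the test which observations are active, together with their vectors $\xi$. The set of active observations has the same law under both hypotheses. Let $m$ be its size and let $\mathcal E=\{m\le16n\pi\}$. Then $\Pr_1[\mathcal E^c]\le1/8$. On $\mathcal E$ we have $m\le J/4$, if $c$ is small.

Take two directions with inner product $r\in(-1,1)$. For one active observation, the null expectation of the product of the two likelihood ratios is $\E M_r(\omega t,\omega t')$. Here $t'$ is an independent copy of $t$, and $M_r$ is the bivariate normal density divided by the product of its marginals:
\[
M_r(x,y)=\frac1{\sqrt{1-r^2}}\exp\Big(rxy-\frac{r^2(x^2+y^2-2rxy)}{2(1-r^2)}\Big)\le\frac{e^{rxy}}{\sqrt{1-r^2}}.
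\]
For either sample, $|tt'|\le1$ and $\E tt'=\epsilon^2/9$. Hoeffding's lemma and $e^{r^2/2}\le(1-r^2)^{-1/2}$ give
\[
\E M_r(\omega t,\omega t')\le\frac{e^{\kappa r}}{1-r^2},\qquad\kappa:=\frac{\omega^2\epsilon^2}9\le\frac8{\pi\tau R^2}.
\]
For independent uniform directions, $r$ has density $\alpha_J(1-r^2)^{(J-3)/2}$, where $\alpha_J/\alpha_{J-2}=1+1/(J-3)$. Under this density, $\E e^{xr}\le e^{x^2/(2J)}$. Multiplication by $(1-r^2)^{-m}$ turns it into a multiple of the density in dimension $J-2m$. For $1\le m\le J/4$ we have $\alpha_J/\alpha_{J-2m}\le(1+1/m)^m\le e$. Thus, conditionally on the active set,
\[
\E_0[\Lambda^2\mid\text{active set}]\le\E\frac{e^{m\kappa r}}{(1-r^2)^m}
\le\frac{\alpha_J}{\alpha_{J-2m}}\exp\Big(\frac{m^2\kappa^2}{2(J-2m)}\Big)\le e^{1+m^2\kappa^2/J}.
\]
The bound also holds for $m=0$. On $\mathcal E$, $m\kappa\le128n/(\tau R^2)\le\sqrt{JL/8}$ for small $c$. This proves \eqref{eq:chi}.
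\end{proof}

\subsection{Proof of Theorem \ref{thm:sgd}}

Let $S=\E\,z\otimes z$ and $\|v\|_S^2=\ip v{Sv}$. Define $H=\max\{S,\tau\}^{-1}$ by functional calculus, and put $D=\ip\mu{H\mu}$. The next lemma follows the covariance recursion method for averaged SGD \cite{DB,Zou}. It assumes only $\|z\|\le1$.

\begin{lemma}\label{lem:sgd}
Suppose $\eta\le1/2$, let $\bar u$ be as in \eqref{eq:sgd}, and let $\Gamma=\Cov(S^{1/2}\bar u)$. Then
\begin{gather*}
\ip{\E\bar u}\mu\ge D/4,\qquad\Var\ip{\bar u}\mu\le4D/b+4\eta D^2,\qquad\|\E\bar u\|_S^2\le D,\\
\|\Gamma\|\le4/b+4\eta D,\qquad\tr\Gamma\le4N/b+4\eta D .
\end{gather*}
\end{lemma}

\begin{proof}
Put $Q=\Id-\eta S$ and $H_i=\eta\sum_{j=0}^{i-1}Q^j$. Then $u_i=Qu_{i-1}+\eta(\mu+\xi_i)$, where the $\xi_i$ are martingale differences with
\[
\E\,\xi_i\otimes\xi_i\preceq\E\big[(1-\ip{u_{i-1}}{z_i})^2z_i\otimes z_i\big].
\]
Consequently $\E u_i=H_i\mu$ and $\bar u=b^{-1}\sum_{i=1}^bH_{b-i+1}(\mu+\xi_i)$. On an eigenvector of $S$ with eigenvalue $\lambda$, the operator $H_i$ acts by $(1-(1-\eta\lambda)^i)/\lambda$. This lies between $\frac12\min\{\eta i,1/\lambda\}$ and $\min\{\eta i,1/\lambda\}$. Hence $\frac i{2b}H\preceq H_i\preceq H$ for $i\le b$, and
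\begin{equation}\label{eq:H}
\|H_i\mu\|_S^2\le D,\qquad\|H_i\mu\|^2\le D/\tau,\qquad\|H_iSH_i\|\le1/\tau .
\end{equation}
The two claims about $\E\bar u$ follow.

Define positive operators recursively by $U_0=0$ and
\[
W_i=\E[\ip z{U_{i-1}z}\,z\otimes z],\qquad
U_i=2\,\E u_i\otimes\E u_i+\eta^2\sum_{l=1}^iQ^{i-l}W_lQ^{i-l}.
\]
We claim that $\E\,\xi_i\otimes\xi_i\preceq4S+W_i$. This is clear for $i=1$. Suppose it holds up to $i$. Since $\eta\sum_{j\ge0}SQ^{2j}\preceq\Id$,
\[
\Cov(u_i)\preceq4\eta\,\Id+\eta^2\sum_{l=1}^iQ^{i-l}W_lQ^{i-l}.
\]
For each fixed $z$ in the unit ball we obtain $\E(1-\ip{u_i}z)^2\le2+4\eta+\ip z{U_iz}$. As $z_{i+1}$ is independent of $u_i$ and $2+4\eta\le4$, the claim holds for $i+1$.

Using $\|z\|\le1$, \eqref{eq:H} and the same geometric series,
\[
\sum_{i=1}^b\tr W_i\le\sum_{i=0}^{b-1}\tr(SU_i)\le2bD+\eta\sum_{i=1}^b\tr W_i .
\]
Thus $\sum_i\tr W_i\le4bD$. Finally,
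\[
\Cov(\bar u)\preceq\frac1{b^2}\sum_{i=1}^bH_{b-i+1}(4S+W_i)H_{b-i+1}.
\]
The terms $4S$ contribute at most $4D/b$ to $\Var\ip{\bar u}\mu$, and at most $4(SH)^2/b$ to $\Gamma$. Here $\|SH\|\le1$, and $\tr[(SH)^2]\le N$ by \eqref{eq:second}. By \eqref{eq:H}, the terms $W_i$ contribute at most $4D^2/(b\tau)=4\eta D^2$ to the variance, and an operator of trace at most $4\eta D$ to $\Gamma$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sgd}]
By Lemma \ref{lem:level}, the Type-I error is at most $2e^{-k/30}\le e^{-L}$. Let $g$ be a $(\sigma,R)$-witness, and note that $b\ge n/(2k)$.

Suppose first that $N\le\ell$. Put $\tau'=\sqrt{\nu(\tau)/\ell}\le\tau$. Then $\sum_j\min\{1,\lambda_j/\tau'\}^2\le\ell$, and \eqref{eq:mainsgd} gives $(\sigma^2+\tau'R^2)/b\le10^{-6}$. Since $\Cov(Z_1)\preceq\Sigma/b$, Proposition \ref{prop:block} applies with $w=g$ and $h=\tau'/b$. The first run rejects with probability at least $1-2e^{-2\ell}$.

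Now suppose $N>\ell$. The Cauchy--Schwarz inequality gives
\[
1=\ip g\mu^2\le D\ip g{H^{-1}g}\le D(\sigma^2+\tau R^2)\le2\tau R^2D .
\]
By \eqref{eq:mainsgd}, we therefore have
\begin{equation}\label{eq:large}
bD\ge C'\sqrt{N/\ell}\ge C',\qquad\eta\le1/C',
\end{equation}
where $C'$ can be made arbitrarily large by increasing $C$.

Let $\bar u_i$ be the average iterate of block $i$. Lemma \ref{lem:sgd} and Chebyshev's inequality give $\Pr[\ip{\bar u_i}\mu<D/8]\le1/100$. Apply \eqref{eq:count} to these events. Apply \eqref{eq:cut1}, Markov's inequality and Lemma \ref{lem:delete} to the vectors $S^{1/2}(\bar u_i-\E\bar u)$. With probability at least $1-2e^{-2\ell}$, there is a set $T$ with $|T|\ge0.96k$ such that $\ip{\bar u_i}\mu\ge D/8$ for $i\in T$ and
\[
\sup_{a\in[-1,1]^T}\Big\|\sum_{i\in T}a_i(\bar u_i-\E\bar u)\Big\|_S\le2k\|\Gamma\|^{1/2}+4(k\tr\Gamma)^{1/2}.
\]
Let $I=\{1,\dots,k/20\}$, so that $|I\cap T|\ge k/100$. By Lemma \ref{lem:sgd}, the average $\hat g$ of the $\bar u_i$ over $I\cap T$ satisfies
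\begin{equation}\label{eq:ghat}
\ip{\hat g}\mu\ge D/8,\qquad\|\hat g\|_S^2\le C_1\Big(D+\frac1b+\frac N{bk}\Big)
\end{equation}
for an absolute constant $C_1$.

The event that the average over some subset of $I$ satisfies \eqref{eq:ghat} depends only on the blocks in $I$. We have shown that it has probability at least $1-2e^{-2\ell}$. On this event, take the first such subset in a fixed order, and condition on the blocks in $I$. For $j\notin I$, Chebyshev's inequality and \eqref{eq:large} give
\[
\Pr[\ip{\hat g}{Z_j}\le0]\le64C_1\Big(\frac1{bD}+\frac1{(bD)^2}+\frac N{k(bD)^2}\Big)\le\frac1{100}.
\]
These events are conditionally independent. By \eqref{eq:count}, at least $0.93k$ indices $j\notin I$ have $\ip{\hat g}{Z_j}>0$, except with probability $e^{-2\ell}$. The second run therefore rejects with probability at least $1-3e^{-2\ell}\ge1-e^{-L}$.
\end{proof}

\end{document}
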